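# Online Facility Location with Almost Perfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal competitive ratio of online facility location (OFL) as the prediction error tends to zero. In the model of Jiang, Liu, Lyu, Tang and Zhang, each of $n$ demands comes with a predicted facility, which is within distance $\eta_\infty$ of its facility in an optimal solution. Their algorithm is $O(1)$-competitive when $n\eta_\infty/\mathrm{OPT}\le R\le 1$, and ratio $1$ is trivial when $R=0$.

We show that the optimal ratio jumps at zero. With arbitrary opening costs, unknown $n$ and $0<R\le1$, it is $4+\Theta(R)$ for deterministic algorithms and $e+\Theta(R)$ for randomized ones. The matching algorithms do not know $R$, and the randomized one also keeps the logarithmic guarantees of Jiang et al. The jump needs both non-uniform costs and an unknown horizon. For $0<R\le1$, the optimal ratio is $1+\Theta(\sqrt R)$ with uniform costs, unknown $n$ and known $R$. It is $1+\Theta(R)$ with arbitrary costs and known $n$.

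## 1 Introduction

We study online facility location (OFL) with nearly exact predictions. A finite metric space $(\mathcal X,d)$, facilities $\mathcal F\subseteq\mathcal X$ and opening costs $w:\mathcal F\to\mathbb R_{>0}$ are known in advance. Demands $x_1,\dots,x_n$ arrive one at a time. The algorithm may open facilities, and must connect each demand to an open facility before seeing the next. All decisions are final, and the algorithm pays the opening costs plus the connection distances. Without predictions the optimal competitive ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008).

Jiang et al. (2022) supply each $x_i$ with a prediction $p_i\in\mathcal F$ of the facility $f_i^*$ that serves it in an optimal solution. Let $\eta_\infty=\max_i d(p_i,f_i^*)$, and call $n\eta_\infty/\mathrm{OPT}$ the *normalized error*. Their randomized algorithm is $O(\log(2+\min\{R,n\}))$-competitive on inputs of normalized error at most $R$, for arbitrary opening costs. They also show that this is nearly tight for large $R$.

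For small $R$ their guarantee is an unspecified constant, whereas following exact predictions is optimal. We ask how far the constant can be lowered, and in particular whether the ratio can tend to $1$ as $R\to0$.

### 1.1 Our Results

The table gives the optimal ratio on inputs of normalized error at most $R$, for $0<R\le1$. All lower bounds allow the algorithm to know $R$. Among the upper bounds, only $1+O(\sqrt R)$ uses this knowledge.

| Opening costs | Algorithms | $n$ unknown | $n$ known |
|---|---|---|---|
| arbitrary | deterministic | $4+\Theta(R)$ | $1+\Theta(R)$ |
| arbitrary | randomized | $e+\Theta(R)$ | $1+\Theta(R)$ |
| uniform | either | $1+\Theta(\sqrt R)$ | $1+\Theta(R)$ |

Our main result is the following pair of bounds.

**Theorem 1.1.** *There is a constant $c_0>0$ such that the following holds for every $R\in(0,1]$. With arbitrary opening costs and unknown $n$, every deterministic algorithm has ratio at least $4+c_0R$ on inputs of normalized error at most $R$. Every randomized algorithm has ratio at least $e+c_0R$.*

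**Theorem 1.2.** *For arbitrary opening costs there are algorithms, knowing none of $n$, $R$ and $\eta_\infty$, with the following ratios on inputs of normalized error at most $R$, for all $R\ge0$:*

- *deterministic: $\min\{4+50R,\ O(\log(2+n))\}$;*
- *randomized: $\min\{e+50R,\ O(\log(2+\min\{R,n\}))\}$.*

So the constant in the theorem of Jiang et al. can be lowered to $e$ at $R=0$, with no asymptotic loss elsewhere. No guarantee that is continuous at $R=0$ can start below $e$.

The numbers $4$ and $e$ are the optimal ratios of *online bidding*, which we recall in Section 2. The connection holds for every finite set of allowed costs. Let $\beta(\mathcal W)$ be the optimal bidding ratio over a set $\mathcal W$, deterministic or randomized according to the algorithms considered.

**Theorem 1.3.** *Suppose that opening costs lie in a finite set $\mathcal W$, that $n$ is unknown, and that the algorithm is given a bound $R\in(0,1]$ on the normalized error. The optimal ratio lies between $\beta(\mathcal W)$ and $\beta(\mathcal W)+41\sqrt R$. For uniform costs, where $\beta(\mathcal W)=1$, it is at least $1+\sqrt R/14$, even with randomization.*

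For example, with costs in $\{1,2\}$ the limit as $R\to0$ is $3/2$ for deterministic algorithms and $4/3$ for randomized ones. Knowing the number of demands removes both the jump and the square root.

**Theorem 1.4.** *Suppose that $n$ is known in advance. For arbitrary opening costs, a deterministic algorithm that does not know $\eta_\infty$ pays at most $\mathrm{OPT}+23n\eta_\infty$. For $R\in(0,1]$, every randomized algorithm has ratio at least $1+R/42$ on inputs of normalized error at most $R$, even with uniform costs.*

**Comparison to earlier bounds.** Fotakis et al. (2025) study the same predictions with uniform costs, and determine the dependence on the total error up to constant factors. Neither their bounds nor those of Jiang et al. distinguish the entries of our table, all of which are $\Theta(1)$. We do not improve the known asymptotics for large $R$.

### 1.2 Technical Overview

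**Lower bound.** A prediction can have almost the right location and still reveal nothing about the right opening cost. We place facilities ever closer to the predicted point, at increasing costs. The optimal one depends on the unknown number of demands, so the algorithm has to bid for it. A small copy of the lower bound of Fotakis (2008) then adds the term $\Omega(R)$.

**Upper bound.** If all demands are at one point, OFL is a multislope ski rental problem, and doubling gives ratios $4$ and $e$. The difficulty is to keep these constants in a general metric. Two nearby predictions may refer to one optimal facility or to two, and the algorithm cannot tell which without knowing $\eta_\infty$. A natural remedy is to delay each purchase until connection costs reach a $\theta$ fraction of its price. This loses about $\theta+R/\theta$, which is $\Omega(\sqrt R)$.

We instead run a separate rental process at selected predictions, called *anchors*. Creating an anchor is free, and a new anchor may use the facility of its nearest predecessor at no price. Thus only the first anchor near an optimal facility is charged to its opening cost. A prediction joins its nearest anchor when their distance is at most that anchor's *expected* rent. This lets us absorb the detour by tripling all rents, which does not change the coefficient of the opening costs. Using the expectation also keeps the assignment to anchors independent of the random bids.

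**Known horizon.** An optimal solution cannot save more than $ns$ in opening costs by moving facilities a distance $s$. An algorithm that knows $n$ can use this fact to refute a guess of $\eta_\infty$. It starts by trusting the predictions, and raises its guess only after a refutation.

### 1.3 Related Work

Chrobak et al. (2008) give the tight bounds for online bidding and encode bidding in incremental $k$-median. Lemma 5.1 is an encoding in the same spirit. For non-additive multislope ski rental, ratio $4$ is due to Bejerano et al. (2000) and Damaschke (2003), and ratio $e$ to Lotker et al. (2008). Lemma 3.2 is their doubling argument. Our known-horizon algorithm borrows the doubling of radii from Charikar et al. (1997), with a different test for when to double. Switching between two OFL algorithms according to their costs appears in Mahdian et al. (2012).

Elenter et al. (2024) study *brittleness*, in which algorithms with an optimal consistency–robustness tradeoff deteriorate under tiny errors. The jump in Theorem 1.1 applies to all algorithms, with no consistency or robustness requirement. Other forms of advice for OFL are considered by Almanza et al. (2021) and Azar et al. (2022). Sharp constants have been pursued for random arrival order, for example by Kaplan et al. (2023) and Peng and Tang (2026).

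## 2 Preliminaries

Ratios have no additive constant and are taken over all finite metric spaces. The adversary is oblivious. We write $\eta=\eta_\infty$, and let $F^*$ be the optimal solution, with opening cost $W^*$ and connection cost $C^*$. If there are several optimal solutions, our statements hold for any choice among them. We set $\beta=4$ for deterministic algorithms and $\beta=e$ for randomized ones.

A *bid set* over a finite set $\mathcal W\subset\mathbb R_{>0}$ is a subset of $\mathcal W$ that contains $\max\mathcal W$. Against a threshold $v\in\mathcal W$, it pays for its bids in increasing order, up to and including the first bid that is at least $v$. The ratio $\beta(\mathcal W)$ is the least number such that some bid set pays at most $\beta(\mathcal W)v$ against every $v$. In the randomized version the bid set is random and payments are taken in expectation.

We use three known results.

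**Fact 2.1** (Chrobak et al., 2008). *Every finite $\mathcal W$ has $\beta(\mathcal W)\le\beta$, and $\sup_m\beta(\{1,\dots,m\})=\beta$.*

**Fact 2.2** (a special case of the lower bound of Fotakis, 2008). *There are an integer $n_0$ and a finite metric space $Y$, each point of which is a facility of cost $1$, with the following property. For every randomized OFL algorithm without predictions, some nonempty input of at most $n_0$ demands forces expected cost at least $5\,\mathrm{OPT}$.*

**Fact 2.3.** *For arbitrary opening costs there is a deterministic $O(\log(2+n))$-competitive algorithm (Fotakis, 2007). There is also a randomized $O(\log(2+\min\{n\eta/\mathrm{OPT},n\}))$-competitive algorithm (Jiang et al., 2022). Neither needs to know $n$ or $\eta$.*

## 3 Our Algorithm: Anchored Rental

We prove Theorem 1.2 in this section.

A *menu* is a finite set of options. Option $o$ has a price $w_o\ge0$ and a rent $r_o\ge0$, not both zero. A *rule* selects an option $o(t)$ for each step $t=1,2,\dots$, using only the menu and its own randomness. Let $P(T)$ be the expected total price of the distinct options among $o(1),\dots,o(T)$. Put
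$$r(t)=\mathbb E[r_{o(t)}],\qquad S(T)=\sum_{t\le T}r(t).$$

**Definition 3.1.** An *$(a,c)$-rule* satisfies $P(T)+3S(T)\le a\,w_o+c\,T r_o$ for every $T\ge1$ and every option $o$.

**Lemma 3.2.** *Every menu has a $(\beta,3\beta)$-rule, which is deterministic for $\beta=4$.*

Algorithm 1 runs an independent rule at each anchor $q$. We write $o_q,r_q,P_q,S_q$ for the quantities of that rule. The anchor also stores a counter $t_q$ and a current facility $g_q$. Ties are broken in a fixed order.

**Algorithm 1 (Anchor).** Start with no anchors. When a demand $x$ arrives with prediction $p$:

1. Let $q$ be the anchor nearest to $p$, if there is one.
2. If there is none, or if $d(p,q)>r_q(t_q)$, make $p$ an anchor:
   - For each $f\in\mathcal F$, give its menu an option with price $w(f)$ and rent $d(p,f)$. This option stands for $f$.
   - If $q$ exists, add an *inherited option* with price $0$ and rent $2d(p,q)$. This option stands for the facility that is $g_q$ at this moment.
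   - Set $t_p\gets0$ and then $q\gets p$.
3. Increase $t_q$ by one. Let $g_q$ be the facility for which $o_q(t_q)$ stands. Open it if necessary, and connect $x$ to it.

The test in Step 2 uses an expectation. Hence the anchors, their prices and rents, and the anchor $q_i$ that handles $x_i$ are determined by the input alone.

Consider the first $\tau$ demands, and let $n_q$ be the number of them handled by $q$. Define the deterministic quantities
$$D_\tau=\sum_{i\le\tau}d(x_i,q_i),\qquad H_\tau=\sum_q\bigl(P_q(n_q)+3S_q(n_q)\bigr),$$
where $q$ ranges over the anchors created so far. Let $\mathrm{cost}_A(\tau)$ be the cost of Algorithm 1 on these demands. The analysis rests on three lemmas.

**Lemma 3.3.** *For every $\tau$ we have $\mathbb E[\mathrm{cost}_A(\tau)]\le D_\tau+H_\tau$. Moreover,*
$$\mathbb E[\mathrm{cost}_A(n)]\le C^*+n\eta+H_n,\qquad \mathbb E[\mathrm{cost}_A(n)]+D_n\le 2C^*+2n\eta+H_n.$$

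**Lemma 3.4.** *With $(a,c)$-rules, $H_n\le aW^*+4c\,n\eta$.*

**Lemma 3.5.** *Let the normalized error be at most $R$, and put $L=2+\log_2(1+\min\{R,n\})$. With the rules of Lemma 3.2, every $\tau$ satisfies*
$$H_\tau\le4LW^*+96(D_\tau+2\,\mathrm{OPT}).$$

**Proof of Theorem 1.2.** Simulate Algorithm 1 with the rules of Lemma 3.2. Independently, simulate the corresponding algorithm $B$ of Fact 2.3, and let $\mathrm{cost}_B(i)$ be its cost after $i$ demands.

If $\mathrm{cost}_B(i)\le D_i$, serve $x_i$ with the facility that $B$ uses for it. Otherwise use the facility chosen by Algorithm 1. A facility is really opened only when it is first used.

If $i$ is the last step that follows $B$, then all steps that follow $B$ cost at most
$$\mathrm{cost}_B(i)\le\min\{D_n,\mathrm{cost}_B(n)\}.$$
If $\tau$ is the last step that follows Algorithm 1, then all such steps cost at most $\mathrm{cost}_A(\tau)$, and $D_\tau\le\mathrm{cost}_B(n)$. We take $i=0$ or $\tau=0$ when there is no step of that kind.

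Lemmas 3.3 and 3.4, together with $2\le\beta\le4$, give
$$\mathbb E[\mathrm{ALG}]\le\mathbb E[\mathrm{cost}_A(n)]+D_n\le\beta W^*+2C^*+(12\beta+2)n\eta\le\beta\,\mathrm{OPT}+50n\eta .$$

For the logarithmic bounds, note that $\tau$ depends only on the input and the randomness of $B$. Conditioning on that randomness and applying Lemmas 3.3 and 3.5,
$$\mathbb E[\mathrm{ALG}]\le\mathbb E[\mathrm{cost}_B(n)+D_\tau+H_\tau]\le98\,\mathbb E[\mathrm{cost}_B(n)]+(4L+192)\,\mathrm{OPT}.$$
Fact 2.3 completes the proof. ∎

### 3.1 Proof of Lemma 3.2

The function $G(t)=\min_o(w_o+3tr_o)$ is positive and nondecreasing for $t\ge1$. The deterministic rule uses the budgets $2^j$, $j\in\mathbb Z$. The randomized rule uses the budgets $e^{j+U}$, $j\in\mathbb Z$, with $U$ uniform in $[0,1)$. Let $y(t)$ be the least budget that is at least $G(t)$.

For a budget $y\ge G(1)$, let $o_y$ maximize $\sup\{t\ge0:w_o+3tr_o\le y\}$ among the options of price at most $y$. Then $w_{o_y}+3tr_{o_y}\le y$ whenever $G(t)\le y$. The rule selects $o_{y(t)}$ at step $t$.

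Apply this inequality at the last step $t\le T$ with budget $y$. It shows that the price, plus three times the rent paid under that budget, is at most $y$. So $P(T)+3S(T)$ is at most the expected sum of all budgets up to $y(T)$.

In the deterministic case this sum is $2y(T)\le4G(T)$. In the randomized case $\ln(y(T)/G(T))$ is uniform in $[0,1)$, so the expected sum is
$$\frac e{e-1}\,\mathbb E[y(T)]=\frac e{e-1}(e-1)G(T)=e\,G(T).$$
Finally, $G(T)\le w_o+3Tr_o$ for every $o$. ∎

### 3.2 Proof of Lemma 3.3

We first show, by induction over the demands, that after each step every anchor satisfies
$$\mathbb E[d(q,g_q)]\le r_q(t_q).\tag{1}$$
Condition on the randomness of the rule at $q$. If the selected option is not inherited, then $d(q,g_q)$ equals its rent.

Otherwise $g_q$ is the facility $g$ that an earlier anchor $q'$ held when $q$ was created. This facility is independent of the rule at $q$. By (1) at that earlier time and the test in Step 2, $\mathbb E[d(q',g)]<d(q,q')$. Thus $\mathbb E[d(q,g)]\le2d(q,q')$, which is the rent of the inherited option. Averaging over the rule at $q$ proves (1).

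An inherited facility is already open, so the expected opening cost is at most $\sum_qP_q(n_q)$. By (1) and the triangle inequality,
$$\mathbb E[\mathrm{cost}_A(\tau)]\le D_\tau+\sum_q\bigl(P_q(n_q)+S_q(n_q)\bigr).\tag{2}$$
This gives the first claim.

The first prediction handled by $q$ is $q$ itself, and the $(t+1)$-st is within $r_q(t)$ of $q$. Also $d(x_i,p_i)\le d(x_i,f_i^*)+\eta$. Therefore
$$D_n\le C^*+n\eta+\sum_qS_q(n_q).\tag{3}$$
The other two claims follow from (2) with $\tau=n$, using (3) once and twice respectively. ∎

### 3.3 Proofs of Lemmas 3.4 and 3.5

Label each anchor $q$ with its nearest facility in $F^*$, and let $h_q$ be the distance to that facility. Anchors are predictions, so $h_q\le\eta$.

**Proof of Lemma 3.4.** For the first anchor with label $f$, apply Definition 3.1 to the option $f$. This anchor contributes at most $a\,w(f)+c\,n_q\eta$ to $H_n$.

Any later anchor with label $f$ is created within $2\eta$ of an existing anchor. Its inherited option has rent at most $4\eta$, so it contributes at most $4c\,n_q\eta$. Summing, with $\sum_qn_q=n$, proves the lemma. ∎

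**Proof of Lemma 3.5.** Here $a\le4$ and $c\le12$. Let $\lambda=\mathrm{OPT}/n$. An anchor has level $0$ if $h_q\le\lambda$, and level $j\ge1$ if $2^{j-1}\lambda<h_q\le2^j\lambda$. Group the anchors by label and level.

An anchor of level $j$ that is not first in its group is created within $2^{j+1}\lambda$ of another anchor. Its inherited rent is at most $2^{j+2}\lambda\le8(h_q+\lambda)$. It therefore contributes at most $96n_q(h_q+\lambda)$.

The first anchor of a group with label $f$ contributes at most $4w(f)+12n_qh_q$. If $h_q>\mathrm{OPT}$, this is at most $16n_qh_q$, since $w(f)\le\mathrm{OPT}$. Otherwise $h_q\le\min\{\eta,\mathrm{OPT}\}\le\lambda\min\{R,n\}$, which leaves at most $L$ possible levels. Hence
$$H_\tau\le4LW^*+96\sum_qn_q(h_q+\lambda).$$
Since $h_{q_i}\le d(q_i,x_i)+d(x_i,f_i^*)$, we have $\sum_qn_qh_q\le D_\tau+C^*$. Also $\sum_qn_q\lambda\le\mathrm{OPT}$. ∎

## 4 Known Number of Demands

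We prove the upper bound of Theorem 1.4. We may assume $|\mathcal F|\ge2$. Let $\delta$ be the least distance between two distinct facilities. The *scales* are $0,\delta,2\delta,4\delta,\dots$, up to the first that is at least the diameter of $\mathcal F$. Let $s^*$ be the least scale with $s^*\ge\eta$. Since $\eta$ is a distance between facilities, $s^*\le2\eta$.

For $p\in\mathcal F$, let $f(p,s)$ be a cheapest facility within distance $s$ of $p$. A *state* $(Z,s)$ consists of a scale $s$ and a set $Z$ of predictions with pairwise distances greater than $2s$. Its value is
$$V(Z,s)=\sum_{p\in Z}w(f(p,s)).$$
For a scale $s'\ge s$, let $Z[s']$ be a maximal subset of $Z$ with pairwise distances greater than $2s'$, chosen greedily in a fixed order. In particular $Z[s]=Z$. The state is *stable* if
$$V(Z,s)\le V(Z[s'],s')+4ns'\quad\text{for every scale }s'>s.$$
An algorithm that knows $n$ can test this condition.

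**Algorithm 2.** Start in the stable state $(\emptyset,0)$. When $(x_i,p_i)$ arrives in state $(Z,s)$:

1. For each scale $s'\ge s$ in increasing order, form $Z'$ from $Z[s']$ by adding $p_i$ if $d(p_i,Z[s'])>2s'$. Here $d(p_i,\emptyset)=\infty$.
2. Move to the first such state $(Z',s')$ that is stable. If $p_i$ was added, open $f(p_i,s')$.
3. Connect $x_i$ to its nearest open facility.

**Lemma 4.1.** *Every state $(Z,s)$ with $s\ge\eta$ is stable and has $V(Z,s)\le W^*$.*

*Proof.* Each $p\in Z$ is within $\eta$ of some $f_p\in F^*$. These facilities are distinct, because the points of $Z$ are more than $2\eta$ apart. Hence $V(Z,s)\le\sum_{p\in Z}w(f_p)\le W^*$.

Fix a scale $s'>s$. In $F^*$, replace the facilities $f_p$, $p\in Z$, by the facilities $f(p',s')$, $p'\in Z[s']$. By maximality of $Z[s']$, every removed facility has a replacement within $s+2s'+s'\le4s'$. The connection cost thus rises by at most $4ns'$. Optimality of $F^*$ gives $\sum_{p\in Z}w(f_p)\le V(Z[s'],s')+4ns'$. ∎

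**Proof of the upper bound in Theorem 1.4.** By Lemma 4.1 and induction, Step 2 always finds a stable state, and the scale never exceeds $s^*$.

*Connection cost.* In state $(Z,s)$, each point of $Z$ has an open facility within distance $s$, opened when that point was added. So after step $i$ there is an open facility within $3s^*\le6\eta$ of $p_i$. The total connection cost is at most $C^*+7n\eta$.

*Opening cost.* A step from $(Z,s)$ to $(Z',s')$ pays at most $V(Z',s')-V(Z[s'],s')$. By stability of $(Z,s)$, this is at most
$$V(Z',s')-V(Z,s)+4ns'\cdot\mathbf 1(s'>s).$$
The values telescope, and each scale is entered at most once.

Let $(Z,s)$ be the final state. If $s=s^*$, its value is at most $W^*$ by Lemma 4.1. If $s<s^*$, its value is at most $V(Z[s^*],s^*)+4ns^*\le W^*+4ns^*$, and the scale $s^*$ was never entered. In both cases the opening cost is at most
$$W^*+4n\sum_{\text{scales }s'\le s^*}s'\le W^*+8ns^*\le W^*+16n\eta .$$
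Adding the connection cost gives $\mathrm{OPT}+23n\eta$. ∎

## 5 Lower Bounds

### 5.1 Proof of Theorem 1.1

Let $\mathcal W=\{w_1<\dots<w_m\}$ and $M=\sum_jw_j$. Take $\varepsilon>0$ smaller than $w_1$ and than every gap $w_{j+1}-w_j$. Put $n_1=1$ and $\delta_m=0$, and for $j<m$ put
$$\delta_j=\varepsilon/n_j,\qquad n_{j+1}=n_j+\lceil M/\delta_j\rceil .$$
On the real line, place a facility $f_j$ of cost $w_j$ at position $\delta_j$. The input $I_j$ has $n_j$ demands at the origin, each with prediction $f_m$. We allow the space to contain further points, all at distance more than $M$ from these.

The solution $\{f_j\}$ costs at most $w_j+\varepsilon$ on $I_j$, and it is the unique optimum. Indeed, a solution that properly contains $\{f_j\}$, or contains some $f_k$ with $k>j$, has opening cost above $w_j+\varepsilon$, provided all facilities cost more than $\varepsilon$. Any remaining solution pays at least $M$ for connections and more than $\varepsilon$ for opening. So $I_j$ has $\eta=\delta_j$ and normalized error at most $\varepsilon/w_j$.

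The *line cost* of an algorithm on $I_j$ is its connection cost plus what it pays to open facilities among $f_1,\dots,f_m$.

**Lemma 5.1.** *For every algorithm that does not know $n$, there is an index $j$ such that its expected line cost on $I_j$ is at least $\beta(\mathcal W)w_j$.*

*Proof.* Fix the random choices and run the algorithm on $I_m$. Each $I_j$ is a prefix of $I_m$, so this determines all $m$ runs. Let $a_j$ be the largest index of an open facility among $f_1,\dots,f_m$ after $n_j$ demands, or $0$ if there is none. The sequence $a_j$ is nondecreasing. Let $k$ be the first $j$ with $a_j<j$, or $m+1$ if there is none. Consider the bid set
$$\{w_{a_j}:j<k\}\cup\{w_m\}.$$
We claim that its payment against $w_j$ is at most the line cost on $I_j$.

*Case 1: $j<k$.* The bid $w_{a_j}$ is at least $w_j$, so every bid paid equals $w_{a_i}$ for some $i\le j$. These bids are the costs of distinct facilities that are open after $n_j$ demands.

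*Case 2: $j\ge k$.* If $k=1$, the first demand pays at least $M$. If $k>1$, each of the demands $n_{k-1}+1,\dots,n_k$ pays at least $\delta_{k-1}$, for a total of at least $M$. No bid set pays more than $M$.

The algorithm therefore induces a bid set, deterministic if the algorithm is, whose payments are bounded by the line costs. The lemma follows from the definition of $\beta(\mathcal W)$. ∎

Letting $\varepsilon\to0$ proves the lower bound $\beta(\mathcal W)$ of Theorem 1.3. We now add the linear term.

**Proof of Theorem 1.1.** Take $Y$ and $n_0$ from Fact 2.2, and put $\varepsilon=R/(10(n_0+1))$. By Fact 2.1, choose $m$ with $\beta(\{1,\dots,m\})\ge\beta-\varepsilon$. Build the line with $w_j=j$.

For each $j$, put $\gamma_j=Rj/(n_0+1)>\varepsilon$. Add a copy $Y_j$ of $Y$, with opening costs multiplied by $\gamma_j$ and distances multiplied by $\gamma_j/n_j$. Points in different components are at a common distance larger than $M$ and than every component's diameter. Every point is a facility of cost at most $M$, so optimal solutions serve the components separately.

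Fix an algorithm, and let $j$ be given by Lemma 5.1. Define an algorithm for $Y$ as follows. It first simulates the given algorithm on $I_j$. For each demand $y$, it feeds the simulation $n_j$ copies of $y$ in $Y_j$, each predicted at its own location. It opens all facilities that the simulation has opened in $Y_j$, and also opens $y$ if some copy was connected outside $Y_j$. It then connects $y$ to the nearest open facility.

The cost of this algorithm, multiplied by $\gamma_j$, is at most what the simulation pays for the facilities and demands in $Y_j$. Fact 2.2 therefore gives a continuation of $I_j$ inside $Y_j$, with some optimal cost $z$, for which the given algorithm pays at least $5z$ in expectation. Here $\gamma_j\le z\le n_0\gamma_j\le j$.

*Error.* In an optimal solution, each demand in $Y_j$ is within $\gamma_j/n_j$ of its facility. Otherwise, opening a facility at its $n_j$ copies would lower the cost. Also $\delta_j\le\gamma_j/n_j$. The whole input has $n\le(n_0+1)n_j$ demands, so
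$$n\eta\le(n_0+1)\gamma_j=Rj\le R\cdot\mathrm{OPT}.$$

*Ratio.* We have $\mathrm{OPT}\le j+\varepsilon+z\le3j$. Since $\beta\le4$,
$$\mathbb E[\mathrm{ALG}]-\beta\,\mathrm{OPT}\ge(\beta-\varepsilon)j+5z-\beta(j+\varepsilon+z)\ge z-5\varepsilon j\ge\frac{Rj}{2(n_0+1)}.$$
The theorem follows with $c_0=1/(6(n_0+1))$. ∎

### 5.2 Uniform Opening Costs

We prove the remaining lower bounds of Theorems 1.3 and 1.4. Let $\theta\in(0,1)$, and let $T$ be a positive integer. Take two points $u,v$ at distance $\theta/T$, and $T$ *isolated* points, each at distance $10$ from every other point. All points are facilities of cost $1$.

Every demand is predicted at its own location, so $\eta\le\theta/T$. A single demand at an isolated point costs the optimum $1$ and any algorithm at least $1$.

Each input starts with $2T$ demands at $u$, followed by $T$ demands at $v$. Let $\pi$ be the probability that both $u$ and $v$ are open after this prefix. If they are not, the algorithm has already paid at least $\theta$ for connections.

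**Unknown $n$.** Put $\theta=\sqrt R/2$ and $T=\lceil2/\sqrt R\rceil$. Consider two continuations.

*Case 1: $\lceil2T/\theta\rceil$ more demands arrive at each of $u$ and $v$.* Then $\mathrm{OPT}=2$ and $\eta=0$. A run that never opens both points pays at least $3$. A run that opens both, but not within the prefix, pays at least $2+\theta$. The ratio is at least $1+(1-\pi)\sqrt R/4$.

*Case 2: one demand arrives at each isolated point.* Then $\mathrm{OPT}=T+1+\theta\le5/\sqrt R$ and $n\eta\le4\theta\le RT\le R\cdot\mathrm{OPT}$. A run that opens both $u$ and $v$ exceeds the optimum by at least $1-\theta\ge1/2$. The ratio is at least $1+\pi\sqrt R/10$.

For every $\pi$, one of these two ratios is at least $1+\sqrt R/14$. ∎

**Known $n$.** Put $\theta=2/3$, $T=\lceil4/R\rceil$ and $n=5T$. After the prefix come $T$ more demands, either all at $u$ or all at $v$. Then one demand arrives at each isolated point. Both inputs satisfy $n\eta\le10/3\le R\cdot\mathrm{OPT}$ and $\mathrm{OPT}\le T+2\le7/R$.

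*Case 1: the extra demands are at $u$.* Then $\mathrm{OPT}=T+5/3$. With probability at least $\pi$, the algorithm pays at least $T+2$.

*Case 2: the extra demands are at $v$.* Then $\mathrm{OPT}=T+2$. With probability at least $1-\pi$, the algorithm pays at least $T+\min\{1+2\theta,2+\theta\}=T+7/3$.

On one of the two inputs the expected excess is at least $1/6$. The ratio is therefore at least $1+R/42$. ∎

## A Prescribed Opening Costs

We prove the upper bound of Theorem 1.3 by giving Algorithm 1 a different rule.

**Lemma A.1.** *For every $\theta>0$, every menu with prices in $\mathcal W\cup\{0\}$ has a $\bigl((1+3\theta)\beta(\mathcal W),\ 3+4/\theta\bigr)$-rule. The rule is deterministic when $\beta(\mathcal W)$ is the deterministic bidding ratio.*

*Proof.* Draw an optimal bid set $b_1<\dots<b_k$, and put $b_0=0$. For $0\le i\le k$, let $o_i$ be an option of least rent among those of price at most $b_i$. Let $\sigma_i$ be its rent, with $\sigma_i=\infty$ if there is no such option. At step $t$, select $o_i$ for the least $i$ such that $i=k$ or $t\sigma_i\le\theta b_{i+1}$. The total rent paid under an index $i<k$ is then at most $\theta b_{i+1}$.

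Fix $T$ and an option $o$, and let $\ell$ be the least index with $b_\ell\ge w_o$. We split $P(T)+3S(T)$ into three parts.

- The prices for indices $i\le\ell$, plus three times the rents for indices $i<\ell$, total at most $(1+3\theta)\sum_{i\le\ell}b_i$. The expectation is at most $(1+3\theta)\beta(\mathcal W)w_o$.
- Every index $i\ge\ell$ has $\sigma_i\le r_o$. These rents contribute at most $3Tr_o$.
- If an index $i>\ell$ is selected at a step $t\le T$, then $\theta b_i<t\sigma_{i-1}\le Tr_o$. So the remaining prices are bounded by the sum of the bids that are at most $x=Tr_o/\theta$. If there are any, they are all paid against the largest threshold in $\mathcal W$ that is at most $x$. Their expected sum is therefore at most $\beta(\mathcal W)x\le4Tr_o/\theta$. ∎

**Proof of the upper bound in Theorem 1.3.** Run Algorithm 1 with these rules. Lemmas 3.3 and 3.4 give
$$\mathbb E[\mathrm{cost}_A(n)]\le(1+3\theta)\beta(\mathcal W)W^*+C^*+(13+16/\theta)\,n\eta .$$
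Take $\theta=\sqrt R$. Since $1\le\beta(\mathcal W)\le4$ and $R\le1$, the ratio is at most
$$\beta(\mathcal W)+12\sqrt R+13R+16\sqrt R\le\beta(\mathcal W)+41\sqrt R.\qquad∎$$
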